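# On the Size of Projection Estimators: Unconditional Limits of Semidefinite Programming, with Applications to Tensor Denoising and Multivariate Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares estimators whose constraints and penalties are specified by a semidefinite program. This class contains the linearly constrained quadratic programs whose degrees of freedom were computed by Chen, Lin and Sen, as well as nuclear norm penalization and all sum-of-squares relaxations. For an arbitrary Gaussian sequence model, we prove that such an estimator of size $m$ obeys the lower bound predicted by polynomials of degree $O(\log m)$. We obtain bounds for both the risk and the degrees of freedom. They use no complexity conjecture and no symmetry or conditioning assumption on the program.

For $s$-sparse rank-one tensors of even order $q$ in dimension $d$, the best risk attainable at polynomial size is $\sigma^2\min(s^q,d^{q/2})$ up to logarithmic factors, while a program of exponential size attains $\sigma^2s\log d$. For bounded isotonic regression along an unknown direction in dimension $n^{1/4}$, no program of polynomial size improves on the rate $n^{-1/2}/\log n$, although the minimax risk is $O(n^{-2/3})$. The main tool is a dimension-free inequality for the negative part of a matrix polynomial in Gaussian variables.

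## 1 Introduction

Suppose that we observe $y_i=f(\mathbf x_i)+\epsilon_i$ for $i=1,\dots,n$, where the design points are fixed and the errors are i.i.d. $N(0,\sigma^2)$. Writing $\theta^*=(f(\mathbf x_1),\dots,f(\mathbf x_n))$ gives the sequence model
$$y=\theta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),\qquad \theta^*\in\Theta\subset\mathbb R^n .$$
The risk and the degrees of freedom (DF) of an estimator $\hat\theta$ are
$$R(\theta^*)=\mathbb E\|\hat\theta(y)-\theta^*\|^2,\qquad \mathrm{df}(\theta^*)=\sigma^{-2}\sum_{i=1}^n\mathrm{Cov}(\hat\theta_i,y_i).$$

Chen, Lin and Sen (2020) computed the DF of every estimator of the form
$$(\hat\theta,\hat\xi)\in\arg\min_{\theta\in\mathbb R^n,\ \xi\in\mathbb R^p}\ \tfrac12\|\theta-y\|^2+\mathbf d^\top\xi+\tfrac\lambda2\|\xi\|^2\quad\text{s.t.}\quad A\xi+B\theta\le \mathbf c. \tag{1}$$
The auxiliary vector $\xi$ gives this formulation its reach. In multivariate convex regression, for example, it replaces a complicated cone by $n(n-1)$ explicit inequalities. This paper asks how far that device can go. Can a well-chosen set of auxiliary variables always produce a small program with nearly optimal risk and few degrees of freedom? We have three examples in mind.

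**Example 1** (Sparse rank-one matrices). Here $\theta^*$ is a multiple of $xx^\top$, where $x\in\mathbb R^d$ has $s$ nonzero entries. The minimax risk is $O(\sigma^2s\log d)$. The $\ell_1$ penalty gives $\sigma^2s^2\log d$ and the nuclear norm gives $\sigma^2d$. One would like a tractable penalty that exploits both structures.

**Example 2** (Rank-one tensors). Here $\theta^*$ is a multiple of $x^{\otimes q}$ with $q\ge3$. The model has $d$ parameters. For even $q$, penalizing the nuclear norm of a square unfolding gives risk of order $\sigma^2d^{q/2}$.

**Example 3** (Bounded isotonic regression in an unknown direction). Here $f(\mathbf x)=\psi(\langle w,\mathbf x\rangle)$ with $\psi$ nondecreasing and $|\psi|\le1$. If $w$ is known, least squares is an instance of (1) with $O(n)$ constraints, and it attains the rate $n^{-2/3}$. Not knowing $w$ costs only $O(d\log n/n)$ statistically. One would like a single small program that handles all directions.

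We work with a class larger than (1). Let $M(\theta,\xi)$ be a symmetric matrix whose entries are affine functions of $(\theta,\xi)$, let $\lambda\ge0$, and consider
$$(\hat\theta,\hat\xi)\in\arg\min_{\theta\in\mathbb R^n,\ \xi\in\mathbb R^p}\ \tfrac12\|\theta-y\|^2+\mathbf d^\top\xi+\tfrac\lambda2\|\xi\|^2\quad\text{s.t.}\quad M(\theta,\xi)\succeq0. \tag{2}$$
We assume that the minimum is attained for every $y$, so that $\hat\theta(y)$ exists and is unique. We call $\hat\theta$ a *semidefinite estimator of size $m$* if the order of $M$, the number $p$ and the dimension $n$ are all at most $m$. Diagonal $M$ gives (1). The coefficients are arbitrary real numbers. They may depend on $\Theta$, $\sigma$ and the design, but not on $y$.

Our contributions are as follows.

1. We bound from below the risk (Theorem 3.1) and the DF (Theorem 3.2) of every semidefinite estimator of size $m$. The bounds involve only the first $O(\log m)$ moments of the inner product of two independent draws from a prior. They agree, up to a constant, with the threshold predicted by the low-degree heuristic.

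2. We bound from below the Gaussian width of every semidefinite relaxation of a given set (Theorem 3.3). This is an average-case lower bound for general semidefinite programs. It rests on a new inequality for matrix polynomials (Lemma 3.5).

3. We answer the question above negatively in all three examples. In Example 1, and in Example 2 for even $q$, the standard penalties are optimal among all programs of polynomial size, up to logarithmic factors.

We now compare these results with earlier work. Chandrasekaran and Jordan (2013) quantified the tradeoff between computation and accuracy for projection estimators by analyzing particular relaxations. Oymak et al. (2015) and Mu et al. (2014) showed that combinations of standard norms cannot exploit simultaneous structures. Richard et al. (2014) gave a better, but intractable, norm for Example 1.

Lower bounds for all efficient algorithms rest on conjectures such as the hardness of planted clique (Berthet and Rigollet, 2013; Ma and Wu, 2015). The low-degree method (Hopkins, 2018; Kunisky et al., 2022) predicts computational thresholds, and Bandeira et al. (2022) showed that in Gaussian models it implies the failure of local Markov chains. Lower bounds for the sum-of-squares hierarchy in tensor and sparse PCA are due to Hopkins et al. (2017) and Potechin and Rajendran (2022). They use the pseudo-calibration method of Barak et al. (2019), with a combinatorial analysis of the moment matrix.

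Lower bounds for arbitrary programs with auxiliary variables go back to Yannakakis (1991). Lee et al. (2015) obtained superpolynomial bounds for semidefinite programs, and exponential bounds have appeared recently (Kothari and Lin, 2026; see also arXiv:2612.35578). These concern combinatorial optimization problems. Closest to our approach is Brown-Cohen and Raghavendra (2020), who applied pseudo-calibration to general *linear* programs for random constraint satisfaction. To our knowledge, it was not known that the low-degree threshold constrains general semidefinite programs in every Gaussian model, or that it bounds their risk.

Section 2 recalls the low-degree likelihood ratio, and Section 3 states the main results. Sections 4 and 5 treat the examples. All proofs are in the supplement.

## 2 An Existing Result on Low-Degree Likelihood Ratios

Throughout, $Z\sim N(0,I_n)$ and $\mathbb B$ is the Euclidean unit ball. A *word* is a finite sequence $\alpha=(a_1,\dots,a_j)$ of elements of $\{1,\dots,n\}$. We write $|\alpha|=j$, $\theta^\alpha=\theta_{a_1}\cdots\theta_{a_j}$ and $\partial_\alpha=\partial_{a_1}\cdots\partial_{a_j}$.

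Fix an integer $J\ge1$. Let $\ell_\theta$ be the orthogonal projection, in $L^2(N(0,I_n))$, of the likelihood ratio $\exp(\langle\theta,y\rangle-\|\theta\|^2/2)$ onto the polynomials of degree at most $J$. The following facts come from the Hermite expansion; see Kunisky et al. (2022).

**Proposition 2.1.**

(i) $\mathbb E[\ell_\theta(Z)P(Z)]=\mathbb EP(\theta+Z)$ for every polynomial $P$ of degree at most $J$.

(ii) $\mathbb E\,\partial_\alpha\ell_\theta(Z)$ equals $\theta^\alpha$ if $|\alpha|\le J$, and $0$ otherwise.

(iii) $\mathbb E[\ell_\theta(Z)\ell_{\theta'}(Z)]=\sum_{k=0}^J\langle\theta,\theta'\rangle^k/k!$.

By a *prior* we mean a finitely supported distribution $\pi$ on $\mathbb B$ other than the point mass at $0$. For independent $v,v'\sim\pi$, define
$$\Delta_K(\pi)=\big(\mathbb E\|v\|^2\big)^2\ \min_{1\le k\le K}\left(\frac{k!}{\mathbb E|\langle v,v'\rangle|^k}\right)^{1/k}. \tag{3}$$

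To interpret (3), let $\pi$ be supported on unit vectors, let $K$ be even, and take $J=K$ and $\theta=\mu v$. By (iii), the squared norm of $\mathbb E_\pi\ell_\theta$ is at most $2$ when $\mu^2\le\Delta_K/2$, and it is large when $\mu^2/\Delta_K$ is large. Thus $\Delta_K$ is the degree-$K$ threshold for the squared signal-to-noise ratio.

Since $\mathbb E\langle v,v'\rangle^2\ge(\mathbb E\|v\|^2)^2/n$, we always have
$$\Delta_K(\pi)\le\sqrt{2n}\qquad(K\ge2). \tag{4}$$

## 3 Main Result

Put $K(m)=4\lceil\log_2(4m)\rceil$. A set $\Theta$ is *star-shaped* if $t\Theta\subset\Theta$ for all $t\in[0,1]$.

**Theorem 3.1.** Let $\Theta\subset\sigma\sqrt n\,\mathbb B$ be star-shaped, and let $\pi$ be a prior supported on $\mathrm{conv}(\Theta)/(\sigma\sqrt n)$. Suppose that $\Delta=\Delta_{K(m)}(\pi)\ge32$. Then every semidefinite estimator of size $m$ satisfies
$$\sup_{\theta^*\in\Theta}R(\theta^*)\ \ge\ \frac{\sigma^2\Delta}{800}.$$

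For a larger model, the theorem applies to any subset of this kind. The next result concerns a fixed signal strength. Below the threshold, an estimator can recover a constant fraction of the signal only by spending at least a constant multiple of $\Delta$ degrees of freedom.

**Theorem 3.2.** Let $\pi$ be a prior on unit vectors with mean zero, and let $\Delta=\Delta_{K(m)}(\pi)$. Let $\theta^*=\mu v$, where $v\sim\pi$ and $0<\mu\le\sigma\sqrt{\Delta/8}$. For a semidefinite estimator of size $m$, put $\rho=\mathbb E\langle\hat\theta(y),\theta^*\rangle/\mu^2$. Then
$$\mathbb E_\pi\,\mathrm{df}(\mu v)+\sqrt{\mathrm{df}(0)}+1\ \ge\ \frac{\rho^2\Delta}{16}.$$

**Remark 3.1.** In (2), the data enter only through the least squares term. The theorems do not cover programs whose coefficients are chosen from $y$, or further processing of $\hat\theta$. In particular, they are not statements about all polynomial time algorithms. By (4), the lower bounds are at most of order $\sqrt n$. This is the correct order, up to logarithmic factors, in Example 2 for even $q$.

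Theorem 3.1 follows from a geometric statement. A set $\mathcal C\subset\mathbb R^n$ has a *lift of size $m$* if
$$\mathcal C=\{u:\ M(u,\xi)\succeq0\text{ for some }\xi\}$$
for an affine $M$ of order at most $m$. Write $W(\mathcal C)=\mathbb E\sup_{u\in\mathcal C}\langle Z,u\rangle$ for the Gaussian width.

**Theorem 3.3.** Let $\mathcal C$ have a lift of size $m$, and let $\pi$ be a prior supported on $\mathcal C\cap\mathbb B$. If $K$ is even and $2^{K/2}\ge2\sqrt n\,(m+n+2)$, then
$$W(\mathcal C\cap\mathbb B)\ \ge\ \sqrt{\Delta_K(\pi)/8}-1 .$$

For projection estimators, this gives a bound at every point of the model.

**Corollary 3.4.** Let $\hat\theta$ be the projection onto a closed set $\mathcal C$ with a lift of size $m\ge n$. Let $\pi$ be a prior supported on $\mathcal C\cap\mathbb B$ with $\Delta=\Delta_{K(m)}(\pi)\ge32$. Then, for every $\theta^*\in\mathcal C\cap\mathbb B$,
$$\mathrm{df}(\theta^*)\ge\frac{\Delta}{256}\quad\text{whenever }\sigma^2\le\frac{512}{\Delta},\qquad\text{and}\qquad\lim_{\sigma\to0}\frac{R(\theta^*)}{\sigma^2}\ge\frac\Delta{128}.$$

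The proofs use pseudo-calibration: feasible points of the program are averaged with the signed weights $\ell_\theta(y)$. The difficulty is to show that the average is nearly feasible when nothing is known about $M$. The next lemma does this.

For a symmetric matrix $H$, let $H_-$ be obtained by replacing each eigenvalue $h$ by $\max(-h,0)$. Then $\|H_-\|_F$ is the Frobenius distance from $H$ to the positive semidefinite cone.

**Lemma 3.5.** Let $\Lambda(y)$ be a symmetric matrix whose entries are polynomials of degree at most $J$ in $y\in\mathbb R^n$. Let $\mathcal H$ be the block matrix, indexed by words of length at most $J$, with blocks
$$\mathcal H_{\alpha\beta}=\frac{\mathbb E\,\partial_\alpha\partial_\beta\Lambda(Z)}{\sqrt{|\alpha|!\,|\beta|!}} .$$
Then $\mathbb E\|\Lambda(Z)_-\|_F^2\le\|\mathcal H_-\|_F^2$.

The inequality depends on neither $n$ nor the order of $\Lambda$. It reduces the positivity of a random matrix to that of one deterministic matrix. Under pseudo-calibration, that matrix is a true moment matrix with some small blocks deleted.

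To state the consequence, call a finite function $\varphi$ on $\mathbb R^n$ a *value function of size $m$* if
$$\varphi(y)=\sup\{\langle u(z),y\rangle-t(z):\ M(z)\succeq0\},$$
where $u$, $t$ and $M$ are affine in $z$ and $M$ has order at most $m$.

**Lemma 3.6.** Let $\varphi$ be a value function of size $m$. For $i$ in a finite set, let $\pi_i$ be probabilities, let $\theta_i\in\mathbb R^n$, and let $z_i$ satisfy $M(z_i)\succeq0$. Suppose that
$$\sum_{i,i'}\pi_i\pi_{i'}|\langle\theta_i,\theta_{i'}\rangle|^k\le8^{-k}k!\qquad(1\le k\le2J). \tag{5}$$
Put $u_i=u(z_i)$, $t_i=t(z_i)$, $L=\sum_i\pi_i\ell_{\theta_i}$, and $\delta(y)=\max_i\{\varphi(y)-\langle u_i,y\rangle+t_i\}$. Assume that $\mathbb E\delta(Z)^2<\infty$. Then $\mathbb EL(Z)=1$, $\mathrm{Var}\,L(Z)\le1/7$, and
$$\mathbb E[L(Z)\varphi(Z)]\ \ge\ \sum_i\pi_i\big(\langle u_i,\theta_i\rangle-t_i\big)-\frac{m+1}{\sqrt3\,2^{J}}\big(\mathbb E\delta(Z)^2\big)^{1/2}.$$

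## 4 Risk and DF for Sparse Rank-One Matrices and Tensors

We treat Examples 1 and 2 together. Let $q\ge2$, $d\ge2$, $1\le s\le d$ and $n=d^q$. Let $\mathcal X$ be the set of vectors in $\{0,\pm s^{-1/2}\}^d$ with exactly $s$ nonzero entries, and put
$$\mathcal V=\{\pm x^{\otimes q}:x\in\mathcal X\},\qquad\Theta=\{\mu v:\ \mu\ge0,\ v\in\mathcal V\}.$$
Lower bounds for this model also hold when the nonzero entries of $x$ are unrestricted. In this section, $c$ and $C$ are positive constants depending only on $q$. Define
$$\Psi(m)=\min\left\{\frac{d^{q/2}}{(\log m)^{q/2-1}},\ \frac{s^q}{(\log m)^{q-1}}\right\}.$$

**Corollary 4.1.** If $\Psi(m)\ge C$, then every semidefinite estimator of size $m$ has the following properties.

(i) $\sup_\Theta R\ge c\,\sigma^2\Psi(m)$.

(ii) If $0<\mu^2\le c\,\sigma^2\Psi(m)$ and $R(\mu v)\le\mu^2/4$ for all $v\in\mathcal V$, then $\mathrm{df}\ge c\,\Psi(m)$ at some point of $\{0\}\cup\mu\mathcal V$.

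The obstruction is the size of the program. Convexity alone causes no such loss.

**Proposition 4.2.** There is an estimator of the form (1), of size at most $2n+2(2d)^s$, with $\sup_\Theta R\le C\sigma^2s\log d$. Its DF is at most $C$ at the origin and at every $\theta^*\in\Theta$ with $\|\theta^*\|^2\ge C\sigma^2s\log d$.

**Remark 4.1.** Soft thresholding has risk $O(\sigma^2s^q\log d)$ on $\Theta$ (Donoho and Johnstone, 1994). For even $q$, the nuclear norm of the square unfolding gives $O(\sigma^2d^{q/2})$ (see Oymak and Hassibi, 2016). Both have polynomial size. Hence, for even $q$, the best risk at polynomial size is $\sigma^2\min(s^q,d^{q/2})$ up to logarithmic factors. For $q\ge3$, the risk in Proposition 4.2 requires $\log m\ge s/(\log d)^{O(1)}$, so the exponent in its size is also nearly optimal.

**Remark 4.2.** Take $s=d$ and $\log m\le d$, with $m\ge n$. Theorem 3.3 and the calculation in Section C show that every set containing $\mathcal V$ with a lift of size $m$ has Gaussian width at least
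$$c\,d^{q/4}(\log m)^{1/2-q/4}-1 .$$
Up to logarithmic factors, this matches the bounds that sum-of-squares relaxations certify for random tensors, across the subexponential range (Bhattiprolu et al., 2017; Raghavendra et al., 2017).

## 5 Risk of Bounded Isotonic Regression in an Unknown Direction

We return to Example 3. Let $\sigma=1$, and let $\mathbf x_1,\dots,\mathbf x_n$ be drawn from $N(0,I_d)$ and then held fixed. Put
$$\Theta=\big\{\big(\psi(\langle w,\mathbf x_i\rangle)\big)_{i\le n}:\ w\in\mathbb R^d,\ \psi:\mathbb R\to[-1,1]\text{ nondecreasing}\big\}.$$

**Corollary 5.1.** There are universal constants $c,C>0$ such that the following hold for $n\ge C$.

(i) For every design, some estimator satisfies $\sup_\Theta R/n\le C(n^{-2/3}+d\log n/n)$.

(ii) With probability at least $0.9$ over the design, every semidefinite estimator of size $m\le\exp(cd/\log n)$ satisfies
$$\sup_\Theta\frac Rn\ \ge\ \frac{c}{\sqrt n\,\log n}.$$

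For $d=\lceil n^{1/4}\rceil$, the rate $n^{-2/3}$ is therefore attainable. Yet no program (2) of size $\exp(cn^{1/4}/\log n)$ comes within a factor $n^{1/6-o(1)}$ of it, even if the program is tailored to the design.

---

# Supplement

Section A collects standard facts. Sections B, C and D prove the results of Sections 3, 4 and 5. The map $y\mapsto\hat\theta(\sigma y)/\sigma$ is again a semidefinite estimator of the same size. We therefore take $\sigma=1$, except in the proof of Corollary 3.4.

## A Background on Convex Analysis

By the Schur complement, a constraint $\|u\|^2\le t$ with $u\in\mathbb R^k$ is a linear matrix inequality of order $k+1$. Several such inequalities combine into one block diagonal inequality.

For the program (2), define the convex set
$$\mathcal G=\{(u,t):\ M(u,\xi)\succeq0\ \text{ and }\ \mathbf d^\top\xi+\tfrac\lambda2\|\xi\|^2\le t\ \text{ for some }\xi\}.$$
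The optimal value of (2) is $e(y)=\min_{(u,t)\in\mathcal G}\{\frac12\|u-y\|^2+t\}$. Denote the minimizer by $(T(y),G(y))$, so that $T=\hat\theta$, and let $S(y)=y-T(y)$. First-order optimality gives
$$t\ge G(y)+\langle S(y),u-T(y)\rangle\qquad\text{for all }(u,t)\in\mathcal G. \tag{6}$$

The map $T$ is a proximal map. By Moreau (1965), the functions $e$ and $\varphi=\frac12\|\cdot\|^2-e$ are convex, with 1-Lipschitz gradients $S$ and $T$ respectively. Consequently,
$$\tfrac12\|T(y')-T(y)\|^2\ \le\ \varphi(y')-\varphi(y)-\langle T(y),y'-y\rangle\ \le\ \tfrac12\|y'-y\|^2. \tag{7}$$
Almost everywhere, $\nabla T$ is symmetric with eigenvalues in $[0,1]$. The divergence $D=\operatorname{tr}\nabla T$ therefore satisfies $\|\nabla T\|_F^2\le D\le n$. Stein's lemma gives
$$\mathrm{df}(\theta)=\mathbb E\langle Z,T(\theta+Z)\rangle=\mathbb ED(\theta+Z).$$

We also use three general facts.

- The mean of an integrable random vector with values in a convex subset of $\mathbb R^k$ lies in that subset.
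- $\mathrm{Var}\,f(Z)\le\mathbb E\|\nabla f(Z)\|^2$.
- The part of $f$ of Hermite degree at least two has squared $L^2$ norm at most $\frac12\mathbb E\|\nabla^2f(Z)\|_F^2$.

## B Proofs of Results in Section 3

### B.1 Proof of Lemma 3.5

For $0\le t\le1$, put $\Lambda_t(y)=\mathbb E\Lambda(y+\sqrt{1-t}\,Z)$ and $c_j(t)=(1-t)^j/j!$. Define a symmetric block matrix $H_t(y)$ by
$$H_t(y)_{\alpha\beta}=\sqrt{c_{|\alpha|}(t)\,c_{|\beta|}(t)}\ \partial_\alpha\partial_\beta\Lambda_t(y),\qquad|\alpha|,|\beta|\le J .$$
Then $H_0(0)=\mathcal H$, and $H_1(y)$ is $\Lambda(y)$ padded with zeros. Let $N$ be the block diagonal matrix whose $\alpha$-th block is $|\alpha|I$.

*Step 1: two identities.* For $t<1$ we claim that
$$\Big(\partial_t+\tfrac12\sum_{a=1}^n\partial_a^2\Big)H_t=-\frac{NH_t+H_tN}{2(1-t)},\qquad\sum_{a=1}^n(\partial_aH_t)^2=\frac{H_tNH_t}{1-t}. \tag{8}$$
The first identity holds because $\Lambda_t$ solves the backward heat equation and $\partial_t\sqrt{c_j}=-j\sqrt{c_j}/(2(1-t))$.

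For the second, let $\beta a$ be the word $\beta$ followed by $a$. Since $c_j/c_{j+1}=(j+1)/(1-t)$,
$$(\partial_aH_t)_{\alpha\beta}=\sqrt{\frac{|\beta|+1}{1-t}}\ (H_t)_{\alpha,\beta a}\qquad\text{if }|\beta|<J .$$
If $|\beta|=J$, the left side vanishes, because $\Lambda_t$ has degree at most $J$. Every nonempty word of length at most $J$ equals $\beta a$ for exactly one pair $(\beta,a)$ with $|\beta|<J$. Summing $(\partial_aH_t)(\partial_aH_t)^\top$ over $a$ now gives the second identity.

*Step 2: a Hessian bound.* Let $\chi$ be a smooth function on $\mathbb R$ that vanishes on $[0,\infty)$ and satisfies $0\le\chi''\le2$. The function $F(H)=\operatorname{tr}\chi(H)$ is twice continuously differentiable, with gradient $\chi'(H)$. Work in an eigenbasis of $H$, with eigenvalues $h_k$. The Daleckii–Krein formula (Bhatia, 1997, Chapter V) gives, for symmetric $\Gamma$,
$$\nabla^2F(H)[\Gamma,\Gamma]=\sum_{k,l}\frac{\chi'(h_k)-\chi'(h_l)}{h_k-h_l}\,\Gamma_{kl}^2 ,$$
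where the quotient means $\chi''(h_k)$ if $h_k=h_l$. Each quotient lies in $[0,2]$, and it vanishes when both eigenvalues are nonnegative. Let $P$ be the projection onto the negative eigenspace of $H$. It follows that
$$\nabla^2F(H)[\Gamma,\Gamma]\le4\operatorname{tr}(P\Gamma^2). \tag{9}$$

*Step 3: interpolation.* Let $X_t$ be a standard Brownian motion in $\mathbb R^n$ started at $0$, and abbreviate $H=H_t(X_t)$. Apply Itô's formula to $F(H)$ on $[0,t_1]$, where $t_1<1$. All integrands grow at most polynomially in $X_t$, so the stochastic integral has mean zero. By (8), (9) and the identity $HPH=H_-^2$,
$$\mathbb EF\big(H_{t_1}(X_{t_1})\big)-F(\mathcal H)\ \le\ \int_0^{t_1}\frac{\mathbb E\operatorname{tr}\big[N\big(2H_-^2-H\chi'(H)\big)\big]}{1-t}\,dt .$$

Now let $\chi''$ increase pointwise to $2$ on $(-\infty,0)$. Then $\chi(h)\to h_-^2$ and $h\chi'(h)\to2h_-^2$, and both functions are bounded by $2h^2$. By dominated convergence the right side tends to zero. Hence
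$$\mathbb E\|H_{t_1}(X_{t_1})_-\|_F^2\le\|\mathcal H_-\|_F^2 .$$
Letting $t_1\uparrow1$ and applying Fatou's lemma completes the proof. ∎

### B.2 Proof of Lemma 3.6

By Proposition 2.1 and (5), $\mathbb EL(Z)=1$ and $\mathrm{Var}\,L(Z)\le\sum_{k\ge1}8^{-k}=1/7$.

*Step 1: rescaling.* This step is a version of the rescaling of Briët et al. (2015). Let $B_i=\mathrm{diag}(M(z_i),1)\succeq0$. Regard these matrices as operators on the sum of their ranges, a space of dimension at most $m+1$.

Choose a convex combination $\bar z$ of the $z_i$ so that the corresponding combination $\bar B$ of the $B_i$ has maximal determinant on this space. Then $\bar B$ is invertible there. Differentiating $\log\det$ in the direction $B_i-\bar B$ gives $\operatorname{tr}(\bar B^{-1}B_i)\le m+1$. Thus
$$\tilde B_i=\bar B^{-1/2}B_i\bar B^{-1/2}\succeq0\qquad\text{satisfies}\qquad\|\tilde B_i\|_F\le m+1 .$$

*Step 2: approximate positivity.* Put
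$$\Lambda(y)=\sum_i\pi_i\ell_{\theta_i}(y)\tilde B_i,\qquad\eta(y)=\|\Lambda(y)_-\|_F .$$
Consider the block matrix
$$\mathcal M_{\alpha\beta}=\sum_i\pi_i\frac{\theta_i^\alpha\,\theta_i^\beta}{\sqrt{|\alpha|!\,|\beta|!}}\,\tilde B_i,\qquad|\alpha|,|\beta|\le J .$$
It is an average of Kronecker products of positive semidefinite matrices, so $\mathcal M\succeq0$. By Proposition 2.1(ii), the matrix $\mathcal H$ associated with $\Lambda$ is $\mathcal M$ with the blocks $|\alpha|+|\beta|>J$ replaced by zero. Lemma 3.5 and (5) therefore give
$$
\begin{aligned}
\mathbb E\eta(Z)^2\le\|\mathcal H-\mathcal M\|_F^2
&=\sum_{\substack{j,l\le J\\ j+l>J}}\frac1{j!\,l!}\sum_{i,i'}\pi_i\pi_{i'}\langle\theta_i,\theta_{i'}\rangle^{j+l}\operatorname{tr}(\tilde B_i\tilde B_{i'})\\
&\le(m+1)^2\sum_{k=J+1}^{2J}\frac{2^k}{k!}\cdot\frac{k!}{8^k}\ \le\ \frac{(m+1)^2}{3\cdot4^{J}} .
\end{aligned} \tag{10}
$$

*Step 3: a feasible point.* Fix $y$ and a number $\eta'>\eta(y)$. Then $\Lambda(y)+\eta'I$ is positive definite. Hence
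$$\sum_i\pi_i\ell_{\theta_i}(y)B_i+\eta'\bar B\succeq0,$$
and the last diagonal entry of this matrix, namely $L(y)+\eta'$, is positive. Because $M$ is affine, the point
$$z=\frac{\sum_i\pi_i\ell_{\theta_i}(y)z_i+\eta'\bar z}{L(y)+\eta'}$$
satisfies $M(z)\succeq0$. Therefore $\varphi(y)\ge\langle u(z),y\rangle-t(z)$.

Multiply this inequality by $L(y)+\eta'$. Use $\varphi(y)-\langle u(\bar z),y\rangle+t(\bar z)\le\delta(y)$, and let $\eta'\downarrow\eta(y)$. We obtain
$$L(y)\varphi(y)\ \ge\ \sum_i\pi_i\ell_{\theta_i}(y)\big(\langle u_i,y\rangle-t_i\big)-\eta(y)\delta(y).$$
Set $y=Z$ and take expectations. Proposition 2.1(i) evaluates the sum. The Cauchy–Schwarz inequality and (10) bound the last term. ∎

### B.3 Proof of Theorem 3.3

The support function $\varphi(y)=\sup_{u\in\mathcal C\cap\mathbb B}\langle u,y\rangle$ is 1-Lipschitz. It is a value function of size $m+n+1$, with $t\equiv0$.

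Let $v_i$ be the atoms of $\pi$, and let $\tau$ be the minimum in (3). Apply Lemma 3.6 with $J=K/2$, $u_i=v_i$ and $\theta_i=\sqrt{\tau/8}\,v_i$. Condition (5) holds by the definition of $\tau$, and $0\le\delta(y)\le2\|y\|$. Hence
$$\mathbb E[L(Z)\varphi(Z)]\ \ge\ \sqrt{\tau/8}\ \mathbb E\|v\|^2-\frac{2\sqrt n\,(m+n+2)}{\sqrt3\,2^{K/2}}\ \ge\ \sqrt{\Delta_K(\pi)/8}-\frac1{\sqrt3}.$$
On the other hand, $\mathrm{Var}\,\varphi(Z)\le1$, so $\mathbb E[L(Z)\varphi(Z)]\le W(\mathcal C\cap\mathbb B)+1/\sqrt7$. The result follows because $1/\sqrt3+1/\sqrt7<1$. ∎

### B.4 Proof of Theorem 3.1

We use the estimator to build a set with a small lift and a small width. The argument weighs the risk at the origin against the bias at large signals. A related comparison, for specific penalties, appears in Bellec (2018).

Let $r^2=\sup_\Theta R$. By (4), we may assume that $r\le\sqrt n$.

*Step 1: the penalty is small near $\Theta$.* For $\theta\in\Theta$, put
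$$u_\theta=\mathbb ET(\theta+Z),\qquad t_\theta=\mathbb EG(\theta+Z).$$
Then $(u_\theta,t_\theta)\in\mathcal G$ and $\|u_\theta-\theta\|\le r$.

For $0\le a\le1$ we have $a\theta\in\Theta$, so $\mathbb ES(a\theta+Z)=a\theta-u_{a\theta}$ has norm at most $r$. Integrating $\nabla e=S$ along the segment from $0$ to $\theta$ gives
$$\mathbb Ee(\theta+Z)-\mathbb Ee(Z)\le r\|\theta\|\le r\sqrt n .$$
We also have $G=e-\frac12\|S\|^2$, together with
$$\mathbb E\|S(\theta+Z)\|^2=n-2\,\mathrm{df}(\theta)+R(\theta),\qquad\mathrm{df}(\theta)=\mathbb E\langle Z,T(\theta+Z)-\theta\rangle\le r\sqrt n .$$
Combining these relations yields
$$t_\theta\ \le\ t^*:=t_0+2r\sqrt n-\mathrm{df}(0)+\tfrac12R(0).$$

It follows that the convex set
$$\mathcal C=\{v:\ \|u-\sqrt n\,v\|\le r\ \text{ and }\ (u,t^*)\in\mathcal G\ \text{ for some }u\}$$
contains $\Theta/\sqrt n$, and hence contains the support of $\pi$. It has a lift of size $m+(p+1)+(n+1)\le3m+2$.

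*Step 2: the width of $\mathcal C\cap\mathbb B$.* Let $v\in\mathcal C\cap\mathbb B$, and let $u$ be as in the definition of $\mathcal C$. By (6), for every $y$,
$$
\begin{aligned}
\sqrt n\,\langle y,v\rangle&=\langle S(y),u\rangle+\langle T(y),u\rangle+\langle y,\sqrt n\,v-u\rangle\\
&\le t^*-G(y)+\langle S(y),T(y)\rangle+(\sqrt n+r)\|T(y)\|+r\|y\|.
\end{aligned}
$$
The right side does not depend on $v$. Set $y=Z$, and use $\mathbb EG(Z)=t_0$ and $\mathbb E\langle S(Z),T(Z)\rangle=\mathrm{df}(0)-R(0)$. This gives
$$\sqrt n\,W(\mathcal C\cap\mathbb B)\le3r\sqrt n-\tfrac12R(0)+(\sqrt n+r)\sqrt{R(0)}\le5r\sqrt n .$$

*Step 3: conclusion.* We have $2^{K(m)/2}\ge16m^2\ge2\sqrt n\,(3m+n+4)$, so Theorem 3.3 applies to $\mathcal C$. Since $\Delta\ge32$,
$$5r\ge\sqrt{\Delta/8}-1\ge\sqrt{\Delta/32}.$$
Hence $r^2\ge\Delta/800$. ∎

### B.5 Proof of Theorem 3.2

The function $\varphi=\frac12\|\cdot\|^2-e$ is the supremum of $\langle u,y\rangle-t$ subject to
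$$M(u,\xi)\succeq0,\qquad\tfrac12\|u\|^2+\mathbf d^\top\xi+\tfrac\lambda2\|\xi\|^2\le t .$$
It is therefore a value function of size $3m+1$.

Put $\mu_0=\sqrt{\Delta/8}$, $a=\mu/\mu_0\in(0,1]$ and $b=\sqrt{1-a^2}$. For fixed $x\in\mathbb R^n$, the function
$$\varphi_x(y)=a^{-2}\varphi(ay+bx)$$
is a value function of the same size. Its Hessian is $\nabla T(ay+bx)$.

Apply Lemma 3.6 to $\varphi_x$, with $J=K(m)/2$ and $\theta_i=\mu_0v_i$. Take $z_i$ to attain the supremum that defines $\varphi_x(\theta_i)$. By (7), $0\le\delta(y)\le\|y\|^2+\mu_0^2$. By (4), it follows that $(\mathbb E\delta(Z)^2)^{1/2}\le2n$. Since $2^J\ge16m^2$, the error term in the lemma is at most $1$, and so
$$\mathbb E[L(Z)\varphi_x(Z)]\ge\mathbb E_\pi\varphi_x(\mu_0v)-1 .$$

Because $\pi$ has mean zero, $L-1$ is orthogonal to all affine functions. The last fact in Section A then gives
$$\mathbb E[L(Z)\varphi_x(Z)]\le\mathbb E\varphi_x(Z)+\big(\mathbb ED(aZ+bx)\big)^{1/2}.$$
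Average both inequalities over $x\sim N(0,I_n)$. By Jensen's inequality,
$$\mathbb E\varphi(\mu v+bZ)-\mathbb E\varphi(Z)\le a^2\big(\sqrt{\mathrm{df}(0)}+1\big). \tag{11}$$

By convexity and the bound $1-b\le a^2$,
$$\mathbb E\varphi(\mu v+Z)-\mathbb E\varphi(\mu v+bZ)\le(1-b)\,\mathbb E\langle T(\mu v+Z),Z\rangle\le a^2\,\mathbb E_\pi\mathrm{df}(\mu v). \tag{12}$$

Finally, $\mathbb E\langle T(Z),v\rangle=0$, so $\mathbb E\langle T(\mu v+Z)-T(Z),v\rangle=\rho\mu$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E\varphi(\mu v+Z)-\mathbb E\varphi(Z)\ge\tfrac12\mathbb E\|T(\mu v+Z)-T(Z)\|^2\ge\tfrac12\rho^2\mu^2=\frac{a^2\rho^2\Delta}{16}.$$
Compare this with the sum of (11) and (12), and divide by $a^2$. ∎

### B.6 Proof of Corollary 3.4

By Theorem 3.3, $W(\mathcal C\cap\mathbb B)\ge W_0:=\sqrt{\Delta/32}$. For $u\in\mathcal C\cap\mathbb B$ and $0\le t\le1$, the point $\theta^*+t(u-\theta^*)$ lies in $\mathcal C$. Since $\hat\theta$ is the point of $\mathcal C$ nearest to $y$,
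$$2\langle\epsilon,\hat\theta-\theta^*\rangle\ge2t\langle\epsilon,u-\theta^*\rangle-4t^2 .$$
Taking the supremum over $u$ and then expectations gives $2\sigma^2\mathrm{df}(\theta^*)\ge2t\sigma W_0-4t^2$. The choice $t=\sigma W_0/4\le1$ yields $\mathrm{df}(\theta^*)\ge W_0^2/8=\Delta/256$.

As $\sigma\to0$, the ratio $R(\theta^*)/\sigma^2$ tends to $\mathbb E\|\Pi Z\|^2$, where $\Pi$ is the projection onto the tangent cone of $\mathcal C$ at $\theta^*$ (Oymak and Hassibi, 2016). This cone contains the vectors $(u-\theta^*)/2$ for $u\in\mathcal C\cap\mathbb B$, all of norm at most $1$. Hence $\mathbb E\|\Pi Z\|\ge W_0/2$, and the limit is at least $\Delta/128$. ∎

## C Proofs of Results in Section 4

### C.1 Proof of Corollary 4.1

Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Draw $x\in\mathcal X$ by choosing one coordinate and one sign uniformly in each block. Let $\pi$ be the law of $v=\pm x^{\otimes q}$, with an independent uniform sign. This prior has mean zero.

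For independent draws $x,x'$, the variable $s\langle x,x'\rangle$ is a sum of $s$ independent symmetric variables in $[-1,1]$. Their total variance is $s/\lfloor d/s\rfloor\le2s^2/d$. By Bernstein's inequality,
$$\big(\mathbb E|\langle x,x'\rangle|^j\big)^{1/j}\le C\big(\sqrt{j/d}+j/s\big)\qquad(j\ge1).$$
Use this with $j=qk$, together with $|\langle v,v'\rangle|=|\langle x,x'\rangle|^q$ and $(k!)^{1/k}\ge k/e$. We get
$$\left(\frac{k!}{\mathbb E|\langle v,v'\rangle|^k}\right)^{1/k}\ge c\,\min\left\{\frac{d^{q/2}}{k^{q/2-1}},\ \frac{s^q}{k^{q-1}}\right\}.$$
The right side is nonincreasing in $k$, and $K(m)\le C\log m$. Hence $\Delta_{K(m)}(\pi)\ge c\,\Psi(m)$.

Part (i) follows from Theorem 3.1 applied to $\Theta\cap\sqrt n\,\mathbb B$. In part (ii), the risk assumption gives $\rho\ge1/2$, and Theorem 3.2 applies. ∎

### C.2 Proof of Proposition 4.2

Let $t^2=4s(2q+4)\log d$. Consider the program that minimizes $\frac12\|\theta-y\|^2+t\sum_{v\in\mathcal V}\xi_v$ subject to $\theta=\sum_v\xi_vv$ and $\xi\ge0$. It has the form (1) and the stated size. We use the standard subgradient argument for proximal denoising (see Oymak and Hassibi, 2016).

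Fix $v=\pm x^{\otimes q}\in\mathcal V$. The optimality conditions show that
$$T(av+z)=av\quad\text{whenever }a\ge0\text{ and }\langle z,v\rangle=t=\max_{v'\in\mathcal V}\langle z,v'\rangle. \tag{13}$$
The vector $z=tv$ always satisfies this condition. So does $z=tv+Z-\langle Z,v\rangle v$ on the event $E$ that
$$\big|\langle Z,\ x'^{\otimes q}-\gamma^qx^{\otimes q}\rangle\big|<t(1-\gamma^q)\quad\text{for all }x'\in\mathcal X\text{ with }\gamma:=\langle x,x'\rangle\in[0,1).$$

Write $\gamma=1-j/s$ with $1\le j\le s$. Then $x'$ agrees with $x$ on at least $s-j$ coordinates of the support of $x$, so there are at most $(2d^2)^j$ such $x'$. The Gaussian variable above has variance at most $2(1-\gamma^q)$, and $1-\gamma^q\ge j/s$. Thus
$$\mathbb P(E^c)\le\sum_{j\ge1}2(2d^2)^je^{-t^2j/(4s)}\le2n^{-2}.$$

Since $T$ is 1-Lipschitz, (13) gives $\|T(\mu v+Z)-\mu v\|\le\|Z-z\|$. Use the second choice of $z$ on $E$ and the first on $E^c$. This yields
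$$R(\mu v)\le t^2+1+\big(\mathbb E\|Z-tv\|^4\big)^{1/2}\,\mathbb P(E^c)^{1/2}\le Cs\log d .$$

It remains to bound the DF. Let $\mu\ge2t$. On the open event $E\cap\{|\langle Z,v\rangle|<t\}$, (13) gives $T(\mu v+Z)=(\mu+\langle Z,v\rangle-t)v$, so the divergence equals $1$. At the origin, $T(Z)=0$ on the open event $\{\max_{v'}\langle Z,v'\rangle<t\}$. Each of these events fails with probability $O(n^{-2})$, and $D\le n$ almost everywhere. The bounds on the DF follow. ∎

## D Proof of Corollary 5.1

**Part (i).** The signs of the $\binom n2$ linear forms $w\mapsto\langle w,\mathbf x_i-\mathbf x_j\rangle$ take at most $n^{2d}$ patterns. For each ordering of the design points, the monotone sequences bounded by $1$ have an $\varepsilon\sqrt n$-net of cardinality at most $e^{C/\varepsilon}$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Least squares over the union of these nets has risk at most $C(n\varepsilon^2+1/\varepsilon+d\log n)$. Take $\varepsilon=n^{-1/3}$.

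**Part (ii).** The set $\Theta$ is star-shaped and contained in $\sqrt n\,\mathbb B$. We find nearly orthogonal vectors in its convex hull.

*Step 1: the prior.* Let $\nu^2=\frac32\log n$ and $h(t)=e^{-t^2/2}\sin(\nu t)$. This function vanishes at $\pm\infty$ and has total variation at most $V=2+\sqrt{2\pi}\,\nu$. Hence $h/V$ is the average of a nondecreasing function and a nonincreasing function, each bounded by $1$.

A nonincreasing function of $\langle w,\mathbf x\rangle$ is a nondecreasing function of $\langle-w,\mathbf x\rangle$. Therefore the vector
$$a_w=n^{-1/2}\big(h(\langle w,\mathbf x_i\rangle)\big)_{i\le n}\qquad\text{satisfies}\qquad a_w/V\in\mathrm{conv}(\Theta)/\sqrt n .$$
Let $\pi$ be the law of $a_w/V$ for $w$ uniform on $\{\pm d^{-1/2}\}^d$.

*Step 2: inner products.* Fix $w,w'$ and put $\gamma=\langle w,w'\rangle$. As a function of the design, $\langle a_w,a_{w'}\rangle$ is an average of $n$ i.i.d. variables in $[-1,1]$. Their mean is $\kappa(\gamma)=\mathbb E[h(U)h(U')]$, where $U,U'$ are standard normal with correlation $\gamma$.

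We have $h(t)=\mathbb E\sin(At)$ for $A\sim N(\nu,1)$. If $|\gamma|\le\frac12$, then
$$|\mathbb E\sin(aU)\sin(bU')|=e^{-(a^2+b^2)/2}|\sinh(\gamma ab)|\le e^{-(a^2+b^2)/4},$$
and so
$$|\kappa(\gamma)|\le\big(\mathbb Ee^{-A^2/4}\big)^2\le e^{-\nu^2/3}=n^{-1/2}.$$

Let $K_0=\lfloor d/(4\log n)\rfloor$. For independent uniform $w,w'$ and $k\le K_0$,
$$\mathbb P(|\gamma|>\tfrac12)\le2e^{-d/8}\le2n^{-k/2}.$$
Hence $\mathbb E|\kappa(\gamma)|^k\le3n^{-k/2}$. Hoeffding's inequality controls the deviation of $\langle a_w,a_{w'}\rangle$ from $\kappa(\gamma)$. Averaging over both the directions and the design, we obtain
$$\mathbb E|\langle a_w,a_{w'}\rangle|^k\le\big(C\sqrt{k/n}\big)^k\qquad(k\le K_0).$$
By Markov's inequality and a union bound, with probability at least $1-1/39$ over the design,
$$\mathbb E_{w,w'}|\langle a_w,a_{w'}\rangle|^k\le\big(40C\sqrt{k/n}\big)^k\qquad\text{for all }k\le K_0. \tag{14}$$

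*Step 3: norms.* The quantity $\mathbb E_w\|a_w\|^2$ is an average of $n$ i.i.d. variables in $[0,1]$. For $n\ge8$, their mean is
$$\mathbb Eh(U)^2=\frac{1-1/n}{2\sqrt3}\ge\frac14 .$$
Hence $\mathbb E_w\|a_w\|^2\ge1/5$ with probability at least $1-e^{-n/200}$.

*Step 4: conclusion.* For large $n$, this bound and (14) hold together with probability at least $0.9$. On that event, (3) gives
$$\Delta_{K_0}(\pi)\ge\frac{c\sqrt n}{V^2}\ge\frac{c'\sqrt n}{\log n}.$$
If $\log m\le cd/\log n$ with $c$ small enough, then $K(m)\le K_0$. Hence $\Delta_{K(m)}(\pi)\ge\Delta_{K_0}(\pi)\ge32$ for large $n$, and Theorem 3.1 completes the proof. ∎

## References

Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

Barak, B., Hopkins, S., Kelner, J., Kothari, P., Moitra, A. and Potechin, A. (2019). A nearly tight sum-of-squares lower bound for the planted clique problem. *SIAM J. Comput.* 48.

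Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. Preprint.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bhattiprolu, V., Guruswami, V. and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. *APPROX/RANDOM*.

Briët, J., Dadush, D. and Pokutta, S. (2015). On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153.

Brown-Cohen, J. and Raghavendra, P. (2020). Extended formulation lower bounds for refuting random CSPs. *SODA*.

Chandrasekaran, V. and Jordan, M. (2013). Computational and statistical tradeoffs via convex relaxation. *Proc. Natl. Acad. Sci.* 110.

Chen, X., Lin, Q. and Sen, B. (2020). On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. *J. Amer. Statist. Assoc.* 115. arXiv:1509.01877.

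Donoho, D. and Johnstone, I. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). arXiv:2612.35578.

Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

Hopkins, S., Kothari, P., Potechin, A., Raghavendra, P., Schramm, T. and Steurer, D. (2017). The power of sum-of-squares for detecting hidden structures. *FOCS*.

Kothari, P. and Lin, A. (2026). Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In *Mathematical Analysis, its Applications and Computation*. Springer.

Lee, J., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *STOC*.

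Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93.

Mu, C., Huang, B., Wright, J. and Goldfarb, D. (2014). Square deal: lower bounds and improved relaxations for tensor recovery. *ICML*.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61.

Potechin, A. and Rajendran, G. (2022). Sub-exponential time sum-of-squares lower bounds for principal components analysis. *NeurIPS*.

Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.

Richard, E., Obozinski, G. and Vert, J.-P. (2014). Tight convex relaxations for sparse matrix factorization. *NeurIPS*.

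van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43.
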